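# Predicting Feature-Learning Times from the Kernel at Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long a wide network takes to learn in the feature-learning regime. Karkada et al. (2025) observed that MLPs learn a Hermite polynomial in time proportional to $\lambda^{-1/2}$, where $\lambda$ is the eigenvalue given by their *Hermite eigenstructure ansatz* (HEA). A kernel method needs time $\lambda^{-1}$. We prove this *square-root law* for two-layer networks with a power activation $t^p$, $p\ge2$, with both layers trained together by unmodified gradient flow from Gaussian initialization. The law extends beyond Gaussian data. For every data distribution and almost every target, the loss of a wide network descends a staircase with boundedly many steps to its global minimum, in a time at most of the order of the square root of the kernel's training time. For Hermite polynomials we find the exact length of the initial plateau. With enough noisy samples, any accuracy is reached within a constant multiple of that length, uniformly over the covariance. The proofs cover all networks that average homogeneous polynomial units of degree at least three. They do not cover ReLU networks.

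## 1 Introduction

A useful theory of learning should tell us, before training starts, how long training will take. For kernel methods we have such a theory. Gradient flow learns an eigenfunction with eigenvalue $\lambda$ in time of order $1/\lambda$, and Karkada et al. (2025) showed that the eigenvalues can often be read off from the data covariance. A network that learns features changes its kernel as it trains, so there is no evident reason for the initial spectrum to predict its behavior.

Yet it does. Karkada et al. trained feature-learning MLPs on Hermite polynomials and found that the time to reach small error scales as $\lambda^{-1/2}$. Why should one number, computed at initialization, govern a whole nonconvex training run?

The start of training is easy to explain, since the initial gradient has size $\sqrt\lambda$. The difficulty is the rest of the run. After its first plateau, the network may pass near degenerate saddles, and groups of neurons may diverge while cancelling one another. Anisotropic data gives these events arbitrarily different time scales. Even convergence to a global minimum is in doubt.

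In this paper, we control the whole run without following the neurons that do the fitting. We show that the residual can rest at only boundedly many places, whatever the data. We then show that it cannot rest at any of them for long, because neurons that are still small would grow and dissipate more loss than there is.

Our contributions are these:

- We compute the length of the initial plateau, including its constant prefactor (Theorem 1).
- We prove convergence to the global minimum for every data distribution and almost every target. The error bound is the classical one for kernel gradient flow, with the *squared* kernel norm replaced by the *norm* (Theorem 2).
- We deduce that feature learning is at least quadratically faster than kernel learning, and exactly so near kernel eigenfunctions (Corollary 1).
- We prove that Hermite polynomials of anisotropic Gaussian data are learned in time of order $\lambda_\alpha^{-1/2}$, where $\lambda_\alpha$ is the HEA eigenvalue (Theorem 3).

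## 2 Research Context and Related Works

**Kernel eigenstructure and training time.** In the lazy regime, a network follows its neural tangent kernel (NTK) (Jacot et al., 2018; Chizat et al., 2019). Kernel spectra on anisotropic Gaussian data were studied by Karkada et al. (2025), Wortsman & Loureiro (2025) and Rizzi et al. (2026). The square-root law is an empirical finding of Karkada et al. Turnbull et al. (2026) predict the training times of shallow MLPs from a reduced "feature ODE" and validate the predictions experimentally. Our theorems concern the gradient flow of the network itself.

**Mean-field networks.** We use the parametrization of Mei et al. (2018) and Chizat & Bach (2018). Chizat and Bach showed, for 2-homogeneous and partially 1-homogeneous models, that the infinite-width flow reaches a global minimum *if* it converges. Their idea that well-placed neurons escape from any nonoptimal resting point underlies our Appendix D. We do not assume convergence, and we bound the time.

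**Single- and multi-index models.** It is well understood that the first nonzero Hermite coefficient sets the time to leave the initial plateau (Ben Arous et al., 2021). The mechanism of Theorem 1 belongs to this line of work. Guarantees for complete learning typically train the layers in stages (Abbe et al., 2023) or treat structured targets, such as XOR or single-index functions and their orthogonal sums (Mahankali et al., 2023; Glasgow, 2024; Ren et al., 2025). Those works track dimension and sample size quantitatively, which we do not. We treat arbitrary data and unstructured targets.

**Saddle-to-saddle dynamics and tensor decomposition.** Stepwise learning has been proved for diagonal linear networks (Pesme & Flammarion, 2023). Kunin et al. (2025) proposed a general picture in which dormant neurons activate one at a time, and this picture guides our argument. For overparametrized tensor decomposition, Wang et al. (2020) analyze a variant of gradient descent with reinitialization, and Ge et al. (2021) analyze a modified flow on orthogonal tensors. We know of no earlier result that follows the unmodified flow through every saddle for general targets.

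**Critical values at infinity.** Our treatment of diverging neurons adapts the semialgebraic Sard theorem of Kurdyka, Orro & Simon (2000). We need a version that is uniform in the number of neurons, and we prove it in Appendix B.

## 3 Preliminaries

Let $\mu$ be a probability measure on inputs. It may be a population or the empirical measure of a training set. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $|\cdot|$ for the Euclidean norm of a parameter vector.

### 3.1 Wide networks of homogeneous units

**Definition 1 (Unit).** A *unit of degree* $D\ge3$ is a map $\phi:\mathbb R^P\to L^2(\mu)$, with $P\ge2$, such that:

1. its values span a finite-dimensional space $V$;
2. $\phi:\mathbb R^P\to V$ is $C^2$ and semialgebraic (see Appendix A);
3. $\phi(s\theta)=s^D\phi(\theta)$ for all $s\ge0$;
4. negating a fixed set of coordinates of $\theta$ negates $\phi(\theta)$.

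The unit is *polynomial* if it is a polynomial in $\theta$.

Our main example is the neuron
$$\phi(a,w,b)(x)=a\,(w^\top x+b)^p,\qquad x\in\mathbb R^d,\quad p\ge2, \tag{1}$$
with $P=d+2$ and $D=p+1$, on any $\mu$ with finite moments of order $2p$. Other polynomial units include bilinear gated neurons, linear attention heads, rank-one tensors of order at least three, and homogeneous polynomial subnetworks of any depth. On a finite training set, the rectified powers $a(w^\top x+b)_+^p$ with integer $p\ge3$ are also units.

The network of width $m$ is $f=\frac1m\sum_{j\le m}\phi(\theta_j)$. The part of the target orthogonal to $V$ does not affect training, so we take the target $y$ to lie in $V$. We write $r=y-f$ for the residual and
$$\Phi_r(\theta)=\langle r,\phi(\theta)\rangle .$$
We draw $\theta_1(0),\theta_2(0),\dots$ independently from $\mathcal N(0,I_P)$ and give the first $m$ of them to the network of width $m$. Training is gradient flow on $\frac12\|r\|^2$ with the mean-field learning rate:
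$$\frac{d\theta_j}{dt}=-m\nabla_{\theta_j}\tfrac12\|r\|^2=\nabla\Phi_r(\theta_j). \tag{2}$$

The largest initial units have norm about $\sqrt{2\log m}$, and they set the pace of training. We therefore measure time by
$$\tau=(2\log m)^{(D-2)/2}\,t .$$
This factor is the same for all data and all targets. We write $\mathrm{MSE}_m(\tau)=\|r(\tau)\|^2$.

**Definition 2 (Top correlation and variation norm).** For $r,g\in V$, let
$$\|r\|_*=\max_{|\theta|=1}\Phi_r(\theta),\qquad \|g\|_{\rm var}=\max_{\|r\|_*\le1}\langle r,g\rangle .$$

These are dual norms on $V$. The second is the usual variation norm of a network (Bach, 2017).

### 3.2 The tangent kernel and its Hermite eigenvalues

The NTK at initialization is $\Theta(x,x')=\mathbb E_\theta[\nabla_\theta\phi(\theta)(x)\cdot\nabla_\theta\phi(\theta)(x')]$. It is a positive definite operator on $V$, and we write $\|g\|_\Theta=\|\Theta^{-1/2}g\|$. Lazy training is the linearized flow $\dot f=\Theta(y-f)$ with $f(0)=0$. By convexity, it satisfies
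$$\mathrm{MSE}_{\rm lazy}(t)\le\|y-g\|^2+\frac{\|g\|_\Theta^2}{t}\qquad\text{for all }g\in V. \tag{3}$$

We have $\langle r,\Theta r\rangle=\mathbb E|\nabla\Phi_r(\theta)|^2$. For a polynomial unit, $\Phi_r$ is a form of degree $D$ in $P$ variables, and all norms on such forms are equivalent. Hence
$$\|r\|_*\asymp\langle r,\Theta r\rangle^{1/2},\qquad \|g\|_{\rm var}\asymp\|g\|_\Theta, \tag{4}$$
with constants that depend only on $P$ and $D$.

Now let $\mu=\mathcal N(0,\Sigma)$, and use coordinates in which $\Sigma=\mathrm{diag}(\gamma_1,\dots,\gamma_d)$. For a multi-index $\alpha$, put $\gamma^\alpha=\prod_i\gamma_i^{\alpha_i}$ and $h_\alpha(x)=\prod_ih_{\alpha_i}(x_i/\sqrt{\gamma_i})$, where the $h_k$ are the normalized probabilist's Hermite polynomials. The NTK of (1) is rotation-invariant, so on the sphere of radius $(\mathrm{Tr}\,\Sigma)^{1/2}$ it has the form $\sum_\ell\frac{c_\ell}{\ell!}(x^\top x')^\ell$. The HEA assigns to $h_\alpha$ the eigenvalue
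$$\lambda_\alpha=c_{|\alpha|}\,\gamma^\alpha .$$
For us this is a definition. We never assume that the ansatz is accurate.

## 4 The Square-Root Law

**Plan of attack.** We first explain where the square root comes from. We then state one theorem about the start of learning and one about its completion, and we list the conditions under which they hold. Section 5 applies them to Hermite polynomials.

### 4.1 Some intuition and two theorems

Suppose that $y$ is a unit-norm eigenfunction of $\Theta$ with a small eigenvalue $\lambda$. The parameters start moving at speed $\sqrt\lambda$. The linearized model must travel a distance $\|y\|_\Theta=\lambda^{-1/2}$, which takes time $\lambda^{-1}$. A unit of degree $D\ge3$ only needs to travel a distance comparable to its own size, because its growth then feeds on itself. This takes time $\lambda^{-1/2}$.

Our first theorem makes this exact.

> **Theorem 1 (The length of the first plateau).** Fix any unit and any nonzero $y\in V$, and let
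> $$\tau_*=\frac1{D(D-2)\,\|y\|_*}.$$
> There is $\Delta>0$ such that, almost surely as $m\to\infty$:
>
> (a) for every $\tau<\tau_*$, the output $f$ tends to zero uniformly on $[0,\tau]$;
>
> (b) for every $\tau>\tau_*$, we have $\limsup_m\mathrm{MSE}_m(\tau)\le\|y\|^2-\Delta$.

*Proof sketch (full proof in Appendix C).* While $f$ is small, the units move independently. The largest well-aligned unit blows up at time $\tau_*$.

By (4), for polynomial units $\tau_*\asymp\langle y,\Theta y\rangle^{-1/2}$. Our main theorem controls everything that happens afterwards.

> **Theorem 2 (Wide networks finish learning at the square-root rate).** For every unit there are an integer $B$ and a Lebesgue-null subset of $V$ with the following property. Call $y$ *regular* if it lies outside this subset, and put $C_0=2^B(2PD)^{(D-2)/2}$. For regular $y$, almost surely:
>
> (a) On any bounded interval $[0,\bar\tau]$, every sequence of widths tending to infinity has a subsequence along which the residual converges in $L^1$ to a step function $\bar r$. This function has at most $B$ steps, and $\int_0^{\bar\tau}\|\bar r\|_*\,d\tau\le C_0/2$.
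>
> (b) For all $\tau>0$ and $g\in V$,
> $$\limsup_{m\to\infty}\mathrm{MSE}_m(\tau)\le\|y-g\|^2+\frac{C_0\|g\|_{\rm var}}\tau .$$
>
> For polynomial units, $B$ can be chosen to depend only on $P$ and $D$. Hence, with $C=C(P,D)$ independent of the data and the target,
> $$\limsup_{m\to\infty}\mathrm{MSE}_m(\tau)\le\|y-g\|^2+\frac{C\,\|g\|_\Theta}\tau . \tag{5}$$

*Proof sketch (full proof in Appendices B and D).* Only a vanishing fraction of the units contributes to the output. These units equilibrate quickly, so at almost all times they are near a critical point, possibly one at infinity. Such points produce at most $B$ different residuals. On each plateau, the accumulated drive $\int\|\bar r\|_*$, plus a constant, can at most double. Otherwise so many small units would grow large that the loss would become negative.

The right side of (5) contains $\|g\|_\Theta$ where (3) contains its square. Let $T_\delta$ be the first $\tau$ with $\mathrm{MSE}_m(\tau)\le\delta$.

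> **Corollary 1 (A quadratic speedup on any data).** Fix a polynomial unit, any $\mu$, and $\delta\in(0,\frac12)$. The following hold almost surely, with $c,C>0$ depending only on $P$ and $D$.
>
> (a) If $y$ is regular, $\|y\|=1$, and lazy training reaches error $\delta/2$ at time $t$, then $\limsup_mT_\delta\le C\sqrt t/\delta$.
>
> (b) Let $\psi\in V$ be a unit-norm eigenfunction of $\Theta$ with eigenvalue $\lambda$. For every regular $y$ close enough to $\psi$,
> $$c\,\lambda^{-1/2}\le\liminf_mT_\delta\le\limsup_mT_\delta\le C\delta^{-1}\lambda^{-1/2}.$$

*Proof.* For (a), take $g=(I-e^{-t\Theta})y$ in (5). Since $(1-e^{-s})^2\le s$, we have $\|g\|_\Theta^2\le t$. For (b), take $g=\psi$ in (5), and use Theorem 1(a) together with (4). ∎

### 4.2 Conditions for success: degree three, large width, and a regular target

**1) Homogeneous units of degree at least three.** We use the fact that a unit driven by a fixed residual blows up in finite time. A ReLU neuron has degree two, and a fully connected deep network is not an average of separate units. The three-layer ReLU networks in the experiments of Karkada et al. are therefore outside our theorems.

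**2) Large width.** We let $m\to\infty$ with the data fixed, and we do not bound the width that is needed. The constant in (5) is uniform over data distributions. It does depend on the input dimension through $P$, and we have not estimated $B$.

**3) A regular target.** A symmetric target can have a continuum of critical residuals with the same loss, and we cannot exclude a drift among them. On a finite training set, any amount of Gaussian label noise makes the target regular with probability one. Theorem 1 needs no regularity.

## 5 Networks Learn Hermite Polynomials in the Time Predicted by the HEA

We now return to Gaussian data and the neuron (1). For $k=|\alpha|\le p$, define
$$M_\alpha=\max_{a^2+|w|^2+b^2=1}a\,w^\alpha\;\mathbb E_x(w^\top x+b)^{p-k},\qquad
\tau_\alpha=\frac{(p-k)!\,\sqrt{\alpha!}}{(p^2-1)\,p!\,M_\alpha}\cdot\frac1{\sqrt{\gamma^\alpha}} .$$
If $k\ge p-1$, then, with the convention $0^0=1$,
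$$M_\alpha^2=(p+1)^{-(p+1)}(p-k)^{p-k}\prod_i\alpha_i^{\alpha_i}.$$
For smaller $k$, this formula holds in the limit $\mathrm{Tr}\,\Sigma\to0$.

> **Theorem 3 (The square-root law for Hermite polynomials).** Let the unit be (1), let $\mu=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$ and $\mathrm{Tr}\,\Sigma\le1$, and let $|\alpha|\le p$.
>
> (a) We have $\tau_\alpha\asymp\lambda_\alpha^{-1/2}$, with constants that depend only on $p$.
>
> (b) For the population loss with target $h_\alpha$, Theorem 1 holds with $\tau_*=\tau_\alpha$ and with $\Delta$ depending only on $d$ and $p$.
>
> (c) Train on the first $n$ of a sequence of independent samples $x_i\sim\mu$ with labels $h_\alpha(x_i)+\mathcal N(0,\sigma^2)$, where $\sigma>0$. Fix $\delta\in(0,1)$, and let $T$ be the first $\tau$ at which the test error $\|f-h_\alpha\|_{L^2(\mu)}^2$ is at most $\delta$. Almost surely, for all large $n$,
> $$(1-\delta)\,\tau_\alpha\le\liminf_{m\to\infty}T\le\limsup_{m\to\infty}T\le C\,\tau_\alpha ,$$
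> where $C$ depends only on $d$ and $p$.

The proof is in Appendix E. The constant $C$ depends on neither the covariance nor the accuracy $\delta$. The HEA therefore predicts the order of learning up to a fixed factor. If $\lambda_\alpha/\lambda_\beta$ exceeds a constant depending on $d$ and $p$, then a network trained on $h_\alpha$ finishes before a network trained on $h_\beta$ leaves its first plateau.

## 6 Discussion

We have shown, for a class of feature-learning networks, that the initial kernel controls the whole training run even though the network does not follow it. The kernel measures how strongly a residual drives the units that are still small, and training time is spent waiting for those units. The main open problem is the ReLU case. There, small and large neurons can move at comparable relative speeds, and the separation of time scales that we use is lost.

## A Review of Semialgebraic Geometry

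A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is. We use the following standard facts (Bochnak et al., 1998; van den Dries, 1998). All sets and maps in this appendix are semialgebraic.

- **(S1)** A set defined from semialgebraic sets by a first-order formula is semialgebraic. A subset of $\mathbb R^N$ with empty interior is Lebesgue-null, and it is finite if $N=1$.
- **(S2)** The fibers of a set $A\subset\mathbb R^a\times\mathbb R^b$ have a bounded number of connected components. Two points of one component are joined within it by a continuous, piecewise $C^1$, semialgebraic path.
- **(S3)** One can choose a point in each nonempty fiber of $A$ by a semialgebraic map.
- **(S4)** A map on an open set is $C^1$ on a dense open subset. If $I$ is an interval, a map on $I\times(0,1)$ is $C^1$ on some rectangle $I'\times(0,\varepsilon_0)$.
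- **(S5)** A curve $v(\varepsilon)$ has a convergent Puiseux expansion as $\varepsilon\downarrow0$. So either $v=0$ near $0$, or $|v|\asymp\varepsilon^{-q}$ and $\varepsilon v'=-qv+o(|v|)$ for some rational $q$. If $v$ is bounded, then it converges and $\varepsilon v'\to0$.
- **(S6)** A $C^1$ function on a sphere has finitely many critical values.

**Lemma A.1.** Let $I$ be an open interval.

(i) Suppose we are given countably many semialgebraic properties of $(t,\varepsilon)$, and that for each $t\in I$ one of them holds for all small $\varepsilon$. Then one of them holds on a rectangle $I'\times(0,\varepsilon_0)$.

(ii) If $\Psi(t,\varepsilon)\to\Psi_0(t)$ as $\varepsilon\downarrow0$ for each $t\in I$, then $\partial_t\Psi(t,\varepsilon)\to\Psi_0'(t)$ for all $t$ in some subinterval.

*Proof.* (i) One property serves uncountably many $t$, and hence an interval of $t$ by (S1). By (S3), choose a semialgebraic threshold $\varepsilon_0(t)>0$ below which it holds. By (S4), this threshold is bounded below on a subinterval.

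(ii) Treat one coordinate at a time. By (S4), we may assume that $\Psi$ and $\Psi_0$ are $C^1$, and then that $\Psi_0=0$. By (S5), $\partial_t\Psi(t,\cdot)$ has a limit in $[-\infty,\infty]$. Suppose this limit is nonzero on an interval. By (i), for some sign and some integer $n$, we have $\pm\partial_t\Psi>1/n$ on a rectangle. Integrating in $t$ contradicts $\Psi\to0$. So by (S1) the limit is zero for all but finitely many $t$. ∎

## B The Loss Curve Becomes a Staircase

This appendix contains the results shared by the proofs of all three theorems. Part 1 describes where the residual can rest. Part 2 shows that the large units stay close to equilibrium. Part 3 combines the two.

In Appendices B–D, the constants $c,C$ may depend on everything except $m$, and $o(1)$ refers to $m\to\infty$.

### B.1 Setup

Put $\rho=\sqrt{2\log m}$, $\xi_j=\theta_j/\rho$, $\nu=\rho^D/m$ and $c_D=D(D-2)$. In the time $\tau$, the flow (2) reads
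$$\xi_j'=\nabla\Phi_r(\xi_j),\qquad f=\nu\sum_j\phi(\xi_j),\qquad -\tfrac12(\|r\|^2)'=G^2:=\nu\sum_j|\xi_j'|^2. \tag{6}$$
The last identity bounds $\int G^2$, so solutions exist for all time. Euler's identity gives $\xi\cdot\nabla\Phi_r(\xi)=D\Phi_r(\xi)$. For any nonzero solution of $\xi'=\nabla\Phi_r(\xi)$, the variables $u=|\xi|^{2-D}$ and $\omega=\xi/|\xi|$ therefore satisfy
$$u'=-c_D\Phi_r(\omega),\qquad |u'|\le c_D\|r\|_*,\qquad \omega'=|\xi|^{D-2}\nabla_S\Phi_r(\omega), \tag{7}$$
where $\nabla_S$ is the gradient on the unit sphere.

Let $\eta_0=(2PD)^{-1/2}$ and $\ell_m=m^{-1/(2P)}$. Almost surely, the initialization has the following properties as $m\to\infty$.

- **(I1)** $f(0)\to0$, and $\frac1m\sum_j|\theta_j(0)|^{2D-2}$ is bounded.
- **(I2)** $\max_j|\xi_j(0)|\le1+o(1)$.
- **(I3)** For each rational $\eta\in(0,1)$, eventually at most $m^{1-\eta^2/2}$ units have $|\xi_j(0)|>\eta$.
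- **(I4)** Each nonempty open subset of the unit ball eventually contains some $\xi_j(0)$.
- **(I5)** Eventually, every ball of radius $\ell_m$ inside $\{|\xi|\le\eta_0\}$ contains at least $m^{1-\eta_0^2}\ell_m^P$ of the $\xi_j(0)$.

Property (I1) is the law of large numbers, since $\mathbb E\phi(\theta)=0$ by symmetry. Property (I2) follows from the Gaussian tail bound and the Borel–Cantelli lemma. The density of $\xi_j(0)$ is $(\pi^{-1}\log m)^{P/2}m^{-|\xi|^2}$, so (I3)–(I5) follow from Chernoff bounds and Borel–Cantelli. For (I4), use a countable base of open sets. For (I5), take a union bound over the $O(\sqrt m)$ grid cubes of diameter $\ell_m$ inside $\{|\xi|\le\eta_0\}$, each of which has expected count at least $2m^{1/2-\eta_0^2}$.

We fix such an initialization, and the rest of the argument is deterministic. By (I1) and (6), $\|r\|\le C$ and $\int_0^\infty G^2\le C$.

**Lemma B.1 (Most units do nothing).** Fix $\bar\tau$. There is $\eta>0$ such that the set $J=\{j:|\xi_j(0)|>\eta\}$ satisfies $\nu|J|\le m^{-\eta^2/4}$ for large $m$, and
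$$f=\nu\sum_{j\in J}\phi(\xi_j)+o(1)\qquad\text{uniformly on }[0,\bar\tau].$$

*Proof.* By (7), $|u_j'|\le C$. If $\eta$ is a small rational, then every $j\notin J$ has $u_j\ge u_j(0)/2$ on $[0,\bar\tau]$, and so $\|\frac d{d\tau}\phi(\xi_j)\|\le C|\xi_j(0)|^{2D-2}$. The total output of these units therefore changes by at most
$$C\nu\sum_j|\xi_j(0)|^{2D-2}=C\rho^{2-D}\cdot\frac1m\sum_j|\theta_j(0)|^{2D-2}=o(1).$$
The bound on $\nu|J|$ follows from (I3). By (I1) and (I2), the initial output of the units outside $J$ is $f(0)+O(\nu|J|)=o(1)$. ∎

### B.2 Part 1: boundedly many resting places

For a finite list $\vartheta=(\vartheta_i)$ of points of $\mathbb R^P$, define its output and its *defect* by
$$F(\vartheta)=\sum_i\phi(\vartheta_i),\qquad \mathcal E(\vartheta,r)=\sum_i|\vartheta_i|\,|\nabla\Phi_r(\vartheta_i)| .$$
Let $\Lambda\subset V\times V$ be the set of limits of pairs $(F(\vartheta^n),r^n)$ with $\mathcal E(\vartheta^n,r^n)\to0$. The lists may be unbounded and of any length. Put
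$$Z_y=\{r:(y-r,r)\in\Lambda\},$$
and call the numbers $\|r\|^2$ with $r\in Z_y$ the *levels* of $y$. Both $0$ and $\|y\|^2$ are levels.

Let $N=\dim V$. The map $\theta\mapsto(\phi(\theta),|\theta||\nabla\Phi_r(\theta)|)$ takes values in a space of dimension $N+1$ and is positively homogeneous of degree $D$. By Carathéodory's theorem for cones, any list can be replaced by one of length $N+1$ with the same output and defect. Hence $\Lambda$ is a closed semialgebraic set.

Let $B$ be the largest number of connected components of any $Z_y$. It is finite by (S2). For polynomial units, identify $V$ isometrically with $\mathbb R^N$, where $N\le\binom{P+D-1}D$, and treat the coefficients of $\phi$ as additional parameters in (S2). This bounds $B$ in terms of $P$ and $D$ alone.

**Lemma B.2.** Along every semialgebraic $C^1$ path $(F_t,r_t)$ in $\Lambda$, we have $\langle r_t,\partial_tF_t\rangle=0$.

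*Proof.* By continuity, it is enough to find a zero in every interval. By (S3), choose semialgebraic $\vartheta(t,\varepsilon)$, of length $N+1$, and $r(t,\varepsilon)$ such that
$$\|F(\vartheta)-F_t\|+\|r-r_t\|+\mathcal E(\vartheta,r)\le\varepsilon .$$
By (S5) and Lemma A.1(i), there is a rectangle on which each $\vartheta_i$ either vanishes or satisfies $|\vartheta_i|\asymp\varepsilon^{-q_i}$, with $q_i$ rational and independent of $t$. Discard the vanishing ones. Each remaining $\varepsilon^{q_i}\vartheta_i$ has a nonzero limit as $\varepsilon\downarrow0$.

Apply Lemma A.1(ii) to these functions and to $F(\vartheta)$. We obtain a $t$ at which $\partial_tF(\vartheta)\to\partial_tF_t$ and $|\partial_t\vartheta_i|\le C|\vartheta_i|$ for all small $\varepsilon$. At this $t$,
$$|\langle r,\partial_tF(\vartheta)\rangle|=\Big|\sum_i\nabla\Phi_r(\vartheta_i)\cdot\partial_t\vartheta_i\Big|\le C\,\mathcal E(\vartheta,r)\to0 .\qquad∎$$

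**Lemma B.3.**

(a) Every $r\in Z_y$ satisfies $\|r\|^2=\langle r,y\rangle$.

(b) Every $y$ has at most $B$ levels.

(c) For all $y$ outside a null set, distinct elements of $Z_y$ have distinct norms. These $y$ are the *regular* targets.

*Proof.* (a) Euler's identity gives $D|\langle r,F(\vartheta)\rangle|\le\mathcal E(\vartheta,r)$. In the limit, $\langle r,y-r\rangle=0$.

(b) Along a semialgebraic path in $Z_y$, Lemma B.2 gives $\langle r_t,\partial_tr_t\rangle=0$. By (S2), the norm is constant on each component.

(c) The set of nonregular $y$ is semialgebraic. Suppose it has nonempty interior. By (S3) and (S4), on some ball there are semialgebraic $C^1$ maps $r_1(y)\ne r_2(y)$ with values in $Z_y$ and with equal norms. Lemma B.2, applied along a line with direction $v$, gives $\langle r_i,v-\partial_vr_i\rangle=0$. This says that $r_i=\nabla_y\frac12\|r_i\|^2$. Hence $r_1=r_2$, a contradiction. ∎

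### B.3 Part 2: the large units stay near equilibrium

The list $(\nu^{1/D}\xi_j)_{j\in J}$ has output $y-r+o(1)$. By Cauchy–Schwarz, its defect is at most $RG$, where
$$R^2=\nu\sum_{j\in J}|\xi_j|^2 .$$
We have $R(0)=o(1)$ and $|R'|\le G$, so $R\le C$ on $[0,\bar\tau]$. We must improve this to $R=o(1)$. The tool is an identity for units that diverge while their outputs cancel.

**Lemma B.4.** Consider lists $\vartheta$ of a fixed length and vectors $r$, indexed by a sequence $m\to\infty$, with $r$, $F(\vartheta)$ and $\mathcal E(\vartheta,r)$ bounded. Suppose that
$$\frac{\log(1+|\vartheta_i|)}{\log m}\to\beta_i<\infty,\qquad\Phi_r(\vartheta_i)\to\varphi_i .$$
Then $\sum_i\beta_i\varphi_i=0$.

*Proof.* Fix $\kappa>0$ and rationals $\beta_i^-<\beta_i<\beta_i^+$ within $\kappa$ of $\beta_i$. Consider the triples $(\varepsilon,\vartheta,r)$ that satisfy the assumed bounds together with
$$\varepsilon^{-\beta_i^-}\le1+|\vartheta_i|\le\varepsilon^{-\beta_i^+},\qquad|\Phi_r(\vartheta_i)-\varphi_i|\le\kappa .$$
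They form a semialgebraic set that has points with $\varepsilon=1/m\to0$. By (S1) and (S3), it contains a semialgebraic curve parametrized by $\varepsilon\in(0,\varepsilon_0)$.

Let $q_i$ be the exponent of $\vartheta_i$ in (S5), with $q_i=0$ if $\vartheta_i$ vanishes. Then $\max(q_i,0)\in[\beta_i^-,\beta_i^+]$. Since $F$ and $\mathcal E$ are bounded, (S5) and Euler's identity give
$$0=\lim_{\varepsilon\downarrow0}\big\langle r,\varepsilon\tfrac d{d\varepsilon}F(\vartheta)\big\rangle=-D\sum_iq_i\lim_{\varepsilon\downarrow0}\Phi_r(\vartheta_i).$$
If $q_i<0$, then $\Phi_r(\vartheta_i)\to0$, so we may replace every $q_i$ by $\max(q_i,0)$. Now let $\kappa\to0$. ∎

**Lemma B.5.** $R\to0$ uniformly on $[0,\bar\tau]$.

*Proof.* Define
$$W=\nu\sum_{j\in J}\chi(|\xi_j|^2),\qquad\chi(s)=\int_0^s\frac{\log(1+s')}{\log m}\,ds' .$$
For $j\in J$ we have $|\xi_j|^2\le R^2/\nu\le Cm$, so $\chi'(|\xi_j|^2)\le2$ for large $m$. Hence $W(0)=o(1)$, and
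$$\frac{dW}{d\tau}=2D\nu\sum_{j\in J}\chi'(|\xi_j|^2)\,\Phi_r(\xi_j),\qquad\Big|\frac{dW}{d\tau}\Big|\le4RG .$$

We claim that, for each fixed $A$, $dW/d\tau\to0$ uniformly over the times with $G\le A$. Take any sequence of widths and such times. Apply Carathéodory's theorem to the vectors
$$\big(\phi(\xi_j),\ |\xi_j|^2,\ |\nabla\Phi_r(\xi_j)|^2,\ \chi'(|\xi_j|^2)\Phi_r(\xi_j)\big),\qquad j\in J .$$
Their sum with weight $\nu$ equals a sum of $N+3$ of them with weights $\nu_i\ge0$. Put $\vartheta_i=\nu_i^{1/D}\xi_i$. This list has bounded output, and its defect is at most $RA$. Moreover,
$$|\vartheta_i|^D=(\nu_i|\xi_i|^2)\,|\xi_i|^{D-2}\le Cm^{(D-2)/2}.$$
So, along a subsequence, the limits $\beta_i$ and $\varphi_i$ of Lemma B.4 exist.

Suppose that $\varphi_i\ne0$. Since $D|\Phi_r(\vartheta_i)|\le(\nu_i|\xi_i|^2)^{1/2}A$, the quantity $\nu_i|\xi_i|^2$ is bounded below as well as above. Thus $|\vartheta_i|^D\asymp|\xi_i|^{D-2}$, which gives $\chi'(|\xi_i|^2)\to\frac{2D}{D-2}\beta_i$. The terms with $\varphi_i=0$ vanish in the limit. Therefore
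$$\frac{dW}{d\tau}=2D\sum_i\chi'(|\xi_i|^2)\Phi_r(\vartheta_i)\longrightarrow\frac{4D^2}{D-2}\sum_i\beta_i\varphi_i=0,$$
which proves the claim.

The times with $G>A$ contribute at most $C\int G^2/A\le C/A$ to $W$. Since $A$ is arbitrary, $W\to0$ uniformly. Finally, $\chi(s)\ge cs$ for $s\ge m^{\eta^2/8}$, so
$$R^2\le\nu|J|\,m^{\eta^2/8}+W/c\to0 .\qquad∎$$

### B.4 Part 3: the staircase

**Proposition B.6.** Every sequence of widths tending to infinity has a subsequence along which $\mathrm{MSE}_m$ converges pointwise on $[0,\bar\tau]$ to a nonincreasing function. Almost every value of this function is a level of $y$. If $y$ is regular, then $r$ also converges in $L^1$, to a step function $\bar r$ with at most $B$ steps and with values in $Z_y$.

*Proof.* By Lemma B.5, $\int_0^{\bar\tau}(RG)^2\to0$. Pass to a subsequence along which $RG\to0$ almost everywhere. By Helly's selection theorem, we may also assume that the monotone functions $\mathrm{MSE}_m$ converge pointwise.

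For almost every $\tau$, the list $(\nu^{1/D}\xi_j)_{j\in J}$ has output $y-r+o(1)$ and defect $o(1)$. So every limit point of $r(\tau)$ lies in $Z_y$. If $y$ is regular, this limit point is determined by its norm and is therefore unique. Dominated convergence gives convergence in $L^1$. The limiting norm is monotone and there are at most $B$ levels, so $\bar r$ has at most $B$ steps. ∎

## C Proof of Theorem 1

Let $H=\|y\|_*$, so that $c_DH\tau_*=1$. For small $\kappa>0$, let $\sigma_\kappa$ be the first time at which $\|f\|=\kappa$. Up to that time, $\Phi_r$ is within $C\kappa$ of $\Phi_y$ in $C^1$ on the sphere.

**Part (a).** Fix $\tau<\tau_*$. By (I2) and (7), up to time $\min(\tau,\sigma_\kappa)$ every unit satisfies
$$u_j\ge1-o(1)-c_D(H+C\kappa)\tau .$$
For small $\kappa$ this is bounded below, so all the $\xi_j$ stay bounded. Lemma B.1 then gives $f=o(1)$ on this interval. Hence $\sigma_\kappa>\tau$ for large $m$, and (a) follows.

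**Part (b).** Let $\Delta$ be the distance from $\|y\|^2$ to the next lower level of $y$. Fix $\tau>\tau_*$. By (S6), we can choose $\varepsilon\in(0,\frac12)$ so small that $\tau_2:=\tau_*/(1-\varepsilon/2)<\tau$ and $\Phi_y$ has no critical value on the sphere in $[(1-\varepsilon)H,H)$. Define the caps
$$\mathcal C_1=\{\Phi_y\ge(1-\varepsilon)H\},\qquad\mathcal C_2=\{\Phi_y\ge(1-\varepsilon/4)H\}.$$
For small $\kappa$, we have $\nabla_S\Phi_y\cdot\nabla_S\Phi_r>0$ on their boundaries up to time $\sigma_\kappa$. So until then no direction $\omega_j$ can leave either cap.

By (I4), some unit starts with $\omega_j\in\mathcal C_2$ and $u_j\le1+\kappa$. If $\sigma_\kappa>\tau_2$, then (7) gives
$$u_j(\tau_2)\le1-\frac{1-\varepsilon/4}{1-\varepsilon/2}+C\kappa<0,$$
which is impossible. So $\sigma_\kappa\le\tau_2$.

A unit that is outside $\mathcal C_1$ at time $\sigma_\kappa$ has always been outside it. Hence it satisfies
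$$u_j(\sigma_\kappa)\ge1-o(1)-\frac{1-\varepsilon}{1-\varepsilon/2}-C\kappa\ge c .$$
By Lemma B.1, $f(\sigma_\kappa)$ is therefore, up to $o(1)$, a sum of outputs of units inside $\mathcal C_1$. Each of these satisfies $\langle y,\phi(\xi_j)\rangle\ge c_1\|\phi(\xi_j)\|$, where $c_1>0$ does not depend on $\kappa$. Thus $\langle y,f(\sigma_\kappa)\rangle\ge c_1\kappa-o(1)$, and
$$\mathrm{MSE}_m(\tau_2)\le\|y\|^2-2c_1\kappa+\kappa^2+o(1).$$
Take $\kappa<c_1$. Every limit in Proposition B.6 is then below $\|y\|^2$ on $(\tau_2,\tau)$. It equals a level almost everywhere, so at time $\tau$ it is at most $\|y\|^2-\Delta$. ∎

## D Proof of Theorem 2

Let $y$ be regular. We work along a subsequence from Proposition B.6, and we put
$$S(\tau)=\eta_0^{2-D}+c_D\int_0^\tau\|\bar r\|_* .$$

**Proposition D.1 (No plateau lasts long).** If $\bar r$ is constant on $(\tau_1,\tau_2)$, then $S(\tau_2)\le2S(\tau_1)$.

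Convergence in $L^1$ allows the residual to make short excursions, and one excursion can derail a rapidly growing unit. We therefore look for a time before which excursions are rare on every scale, and we count the units that are about to blow up at that time. We use similarity variables and a topological trapping argument of Ważewski type, both standard in the study of blow-up.

Suppose the proposition fails. Let $r_\star$ be the constant value of $\bar r$, and let $H=\|r_\star\|_*$. Then $H>0$, and there is $\tau_3\in(\tau_1,\tau_2)$ with
$$c_DH(\tau_3-\tau_1)>S(\tau_1). \tag{8}$$

### D.1 Part 1: a quiet time

The one-sided Hardy–Littlewood inequality states that, for integrable $v\ge0$, the set of $\tau$ with $\sup_{h>0}h^{-1}\int_{\tau-h}^\tau v>A$ has measure at most $A^{-1}\int v$. Apply it to $\|r-r_\star\|$ and to $G^2$, both restricted to $(\tau_1,\tau_2)$. Their integrals are $o(1)$ and $O(1)$. We obtain times $\tau^\circ=\tau^\circ_m\in[\tau_3,\tau_2]$ such that, uniformly in $0<h\le\tau^\circ-\tau_1$,
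$$\frac1h\int_{\tau^\circ-h}^{\tau^\circ}\|r-r_\star\|=o(1),\qquad\frac1h\int_{\tau^\circ-h}^{\tau^\circ}G^2\le C. \tag{9}$$

For any solution of $\xi'=\nabla\Phi_r(\xi)$, whether or not it is a unit of the network, define
$$\tau(s)=\tau^\circ-(\tau^\circ-\tau_1)e^{-s},\qquad\zeta(s)=\big[c_DH(\tau^\circ-\tau(s))\big]^{1/(D-2)}\xi(\tau(s)),\qquad s\ge0 .$$
By homogeneity,
$$\frac{d\zeta}{ds}=X_{r(\tau(s))}(\zeta),\qquad X_r(\zeta)=\frac{\nabla\Phi_r(\zeta)}{c_DH}-\frac\zeta{D-2}. \tag{10}$$
By (9), uniformly in integers $k\ge0$,
$$\int_k^{k+1}\|r(\tau(s))-r_\star\|\,ds=o(1). \tag{11}$$

### D.2 Part 2: trapped trajectories

First consider the autonomous field $X_{r_\star}$. Along its flow, $U=|\zeta|^{2-D}$ and $\omega=\zeta/|\zeta|$ satisfy
$$\frac{dU}{ds}=U-\frac{\Phi_{r_\star}(\omega)}H ,$$
and $\Phi_{r_\star}(\omega)$ increases strictly unless $\omega$ is a critical point on the sphere.

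The unit vectors that maximize $\Phi_{r_\star}$ form a compact set $\mathcal M$ of fixed points. The function $H|\zeta|^D-\Phi_{r_\star}(\zeta)$ is nonnegative and vanishes on $\mathcal M$. Hence $\nabla^2\Phi_{r_\star}\preceq D(D-1)H\cdot I$ on $\mathcal M$, and the symmetric matrix $\nabla X_{r_\star}$ is $\preceq I$ there. Choose an open neighborhood $\mathcal O$ of $\mathcal M$ on which
$$\nabla X_{r_\star}\preceq\tfrac32I,\qquad|U-1|<\tfrac14 .$$

Define the box
$$Q=\{\zeta:\ |U-1|\le2\varepsilon,\ \ \Phi_{r_\star}(\omega)\ge(1-\varepsilon)H\}.$$
As $\varepsilon\to0$, it shrinks to $\mathcal M$. Fix $\varepsilon$ so small that three things hold:

- $(1-\varepsilon)H$ is not a critical value of $\Phi_{r_\star}$ on the sphere, which (S6) allows;
- autonomous trajectories starting in $Q$ stay in a compact subset of $\mathcal O$ for $s\in[0,1]$;
- (8) still holds when its left side is multiplied by $1-2\varepsilon$.

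The autonomous time-one map sends $Q$ into $\{\Phi_{r_\star}(\omega)>(1-\varepsilon)H\}$. It sends the face $U=1+2\varepsilon$ into $\{U>1+2\varepsilon\}$, and the face $U=1-2\varepsilon$ into $\{U<1-2\varepsilon\}$. By (11) and Grönwall's inequality, for large $m$ the flow of (10) from time $k$ to time $k+1$ has the same three properties, for every $k$. Its trajectories from $Q$ also stay in a fixed compact subset of $\mathcal O$ during that time.

Consequently, every path in $Q$ that joins the two faces has a subpath whose image is again a path in $Q$ joining the two faces. Start with a radial segment, iterate, and intersect the nested parameter intervals. We conclude:

*For every direction $\omega$ with $\Phi_{r_\star}(\omega)\ge(1-\varepsilon)H$, there is a solution $\zeta^\omega$ of (10) that starts in direction $\omega$ and lies in $Q$ at all integer times.*

There is $\varrho>0$, independent of $m$, $s$ and $\omega$, such that the ball of radius $\varrho$ about $\zeta^\omega(s)$ lies in $\mathcal O$. While another solution $\zeta$ stays in this ball, its distance from $\zeta^\omega$ grows at rate at most $\frac32+C\|r-r_\star\|$. By (11), during that time
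$$|\zeta(s)-\zeta^\omega(s)|\le2e^{2s}\,|\zeta(0)-\zeta^\omega(0)| . \tag{12}$$

### D.3 Part 3: too many units escape

Follow each trapped trajectory backward from time $\tau_1$ to time $0$, in the variable $\xi$. At time $\tau_1$ it has $u\ge(1-2\varepsilon)c_DH(\tau_3-\tau_1)$. By (7), on $[0,\tau_1]$ it satisfies
$$u\ge(1-2\varepsilon)c_DH(\tau_3-\tau_1)-\big(S(\tau_1)-\eta_0^{2-D}\big)-o(1).$$
By our choice of $\varepsilon$, this exceeds $\eta_0^{2-D}$ by a fixed margin. So the backward trajectory exists and stays in a fixed ball of radius less than $\eta_0$. On the unit ball, $\nabla\Phi_r$ has a Lipschitz constant independent of $m$. The flow on $[0,\tau_1]$ therefore distorts the distances between these trajectories, and from them to nearby ones, by a bounded factor.

Choose $c\,\ell_m^{1-P}$ admissible directions $\omega$ that are separated by a large constant multiple of $\ell_m$. At time $0$, the balls of radius $\ell_m$ about the corresponding trajectories are disjoint and lie in $\{|\xi|\le\eta_0\}$. By (I5), together they contain at least
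$$c\,\ell_m\,m^{1-\eta_0^2}$$
units of the network.

At $s=0$, each of these units is within $C\ell_m$ of its trapped trajectory. By (12), there is an integer $k$ with $e^{-2k}\asymp\ell_m$ such that all of them stay in $\mathcal O$ for $s\le k+1$. Now $u=c_DH(\tau^\circ-\tau)U$, and $U\in(\frac34,\frac54)$ on $\mathcal O$. So between $s=k$ and $s=k+1$, the value of $u$ falls by a factor of at least $3e/5>1$. Each unit therefore moves a distance of at least $c\,e^{k/(D-2)}$ within the window $[\tau^\circ-h,\tau^\circ]$, where $h=\tau^\circ-\tau(k)\asymp e^{-k}$.

By Cauchy–Schwarz, each unit contributes at least $c\,\nu\,e^{2k/(D-2)}h^{-2}$ to the average of $G^2$ over this window. Since $h^{-2}\asymp e^{2k}\asymp\ell_m^{-1}$, summing over the units gives
$$\frac1h\int_{\tau^\circ-h}^{\tau^\circ}G^2\ \ge\ c\,\rho^D\,m^{-\eta_0^2}\,\ell_m^{-1/(D-2)}
=c\,\rho^D\,m^{\frac1{2P(D-2)}-\frac1{2PD}}\longrightarrow\infty .$$
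This contradicts (9) and proves Proposition D.1. ∎

### D.4 Part 4: conclusion

The function $\bar r$ has at most $B$ steps, so Proposition D.1 gives $S(\bar\tau)\le2^B\eta_0^{2-D}=C_0$. Since $c_D\ge3$, we obtain $\int_0^{\bar\tau}\|\bar r\|_*\le C_0/2$. Together with Proposition B.6, this proves (a).

For (b), Lemma B.3(a) gives
$$\|\bar r\|^2=\langle\bar r,y\rangle\le\|\bar r\|_*\|g\|_{\rm var}+\tfrac12\|\bar r\|^2+\tfrac12\|y-g\|^2 .$$
Take $\bar\tau=\tau$. Since the loss is nonincreasing, along our subsequence
$$\limsup_m\mathrm{MSE}_m(\tau)\le\frac1\tau\int_0^\tau\|\bar r\|^2\le\|y-g\|^2+\frac{C_0\|g\|_{\rm var}}\tau .$$
Every sequence of widths has such a subsequence, so (b) follows. The bound (5) follows from (4) and the uniform bound on $B$ in Appendix B.2. ∎

## E Proof of Theorem 3

The initialization is rotation-invariant, so we may take $\Sigma$ to be diagonal. The space $V$ consists of all polynomials of degree at most $p$, since the powers $(w^\top x+b)^p$ span them.

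**Part (a).** Write $\tilde x=(x,1)$, and let $v\sim\mathcal N(0,I_{d+1})$. Then
$$\Theta(x,x')=\mathbb E\big[(v^\top\tilde x)^p(v^\top\tilde x')^p\big]+p^2\,\tilde x^\top\tilde x'\;\mathbb E\big[(v^\top\tilde x)^{p-1}(v^\top\tilde x')^{p-1}\big].$$
By Wick's formula, on the sphere $|x|^2=|x'|^2=\mathrm{Tr}\,\Sigma$ this is a polynomial in $1+x^\top x'$ and $1+\mathrm{Tr}\,\Sigma$ with nonnegative coefficients. It contains the term $(1+x^\top x')^p$. So $c_0,\dots,c_p$ lie between positive constants that depend only on $p$.

Let $Z\sim\mathcal N(0,1)$. Taking $a$, $b$ and the $w_i$ with $\alpha_i>0$ all at least $(p+1)^{-1/2}$ gives the first inequality below, and $w^\top\Sigma w\le1$ gives the second:
$$(p+1)^{-(p+1)/2}\le M_\alpha\le\mathbb E(1+|Z|)^p .$$
This proves (a).

**Part (b).** Gaussian integration by parts gives $\langle h_\alpha,g\rangle=\sqrt{\gamma^\alpha/\alpha!}\;\mathbb E[\partial^\alpha g]$. Hence
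$$\|h_\alpha\|_*=\sqrt{\frac{\gamma^\alpha}{\alpha!}}\;\frac{p!}{(p-k)!}\,M_\alpha .$$
Since $D(D-2)=p^2-1$, we get $\tau_*=\tau_\alpha$.

Now substitute $z=\Sigma^{-1/2}x$ and $w\mapsto\Sigma^{1/2}w$. This turns the problem into the one with $\Sigma=I$. An invertible linear change of parameters changes the defect by a bounded factor, so it leaves $\Lambda$ unchanged. The levels of $h_\alpha$ therefore do not depend on $\Sigma$. Let $\Delta=\Delta(d,p)$ be the smallest gap between two levels of the same $h_\alpha$, over all $|\alpha|\le p$. Then (b) follows from Appendix C.

**Part (c).** Let $\|\cdot\|_n$ be the empirical norm and $\|\cdot\|$ the population norm. For $n\ge\dim V$, the empirical norm is almost surely a norm on $V$. Training is then the flow (2) for the empirical measure, with the least-squares polynomial $\hat y\in V$ as its target. Given the inputs, $\hat y$ has a density on $V$, so it is almost surely regular.

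Define $\Gamma_n$ by $\langle g,g'\rangle_n=\langle\Gamma_ng,g'\rangle$ on $V$. By the law of large numbers, $\Gamma_n\to I$ and $\hat y\to h_\alpha$ almost surely.

*Lower bound.* The empirical top correlation of $\hat y$ converges to $\|h_\alpha\|_*$. So for large $n$, Theorem 1(a) shows that $f\to0$ uniformly on $[0,(1-\delta)\tau_\alpha]$. On that interval the test error tends to $1>\delta$.

*Upper bound.* The polynomial $h_\alpha$ is a combination of the monomials $x^\beta/\sqrt{\gamma^\beta}$ with $\beta\le\alpha$, and its coefficients are bounded in terms of $p$. Since $\gamma_i\le1$, we have $\gamma^\beta\ge\gamma^\alpha$. Each $x^\beta$ is a fixed linear combination of units. Therefore, for the empirical measure as for any other,
$$\|h_\alpha\|_{\rm var}\le C(d,p)\,(\gamma^\alpha)^{-1/2}.$$

A vector $r$ belongs to the empirical set $Z_{\hat y}$ exactly when $(\hat y-r,\Gamma_nr)$ belongs to the population set $\Lambda$. Such $r$ are bounded by Lemma B.3(a), and $\Lambda$ is closed. So, as $n\to\infty$, their limit points lie in $Z_{h_\alpha}$. The nonzero levels of $h_\alpha$ are at least $\Delta$. Hence, for large $n$:

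- every empirical level is below $\delta/8$ or above $\Delta/2$;
- $\|\hat y-h_\alpha\|_n^2\le\min(\delta,\Delta)/8$;
- $\|g\|^2\le2\|g\|_n^2$ for all $g\in V$.

Apply Theorem 2(b) with $g=h_\alpha$. There is a time $\tau'=C(d,p)\,\tau_\alpha$ with $\limsup_m\|r(\tau')\|_n^2\le\Delta/4$. By Proposition B.6, every limiting loss curve equals a level at almost every later time, and that level must be below $\delta/8$. So $\limsup_m\|r(2\tau')\|_n^2<\delta/8$. For large $m$, the test error at time $2\tau'$ is therefore
$$\|f-h_\alpha\|^2\le4\big(\|r\|_n^2+\|\hat y-h_\alpha\|_n^2\big)<\delta .$$
Thus $\limsup_mT\le2\tau'$. ∎
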